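\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\lev}{lev}

\title{Committee Scoring Rules:\\ Approximate Monotonicity and Distance from Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faliszewski, Skowron, Slinko, and Talmon proved that a committee scoring rule is non-crossing monotone exactly if it is weakly separable. We determine how far the axiom can be relaxed before even approximate separability is lost. Scale the scores to $[0,1]$, and say that a rule has defect at most $\eps$ if a winning committee falls behind by at most $\eps$ points for each voter who moves its members forward without crossing. For large committee sizes $k$ and at least $2k$ candidates, we construct rules with defect $O(1/\log\log k)$ whose uniform distance from the weakly separable scoring functions tends to $1/2$, the largest possible value. One of these rules is prefix-monotone and another is OWA-based. The rate is optimal: for $k\ge4$ and any number of candidates, defect $\eps$ implies distance $O(\eps\log\log k+\eps^{1/5})$.
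\end{abstract}

\section{Introduction}

An axiomatic characterization tells the designer of an election which rules remain available once some property is required. The requirement is all or nothing, but a designer may be content with a rule whose violations of the property are always slight. It is then important to know whether this tolerance admits only small perturbations of the characterized rules, or also rules of a different kind. We answer this question for one of the basic characterizations in multiwinner voting.

In our model voters rank $m$ candidates, and $k$ of the candidates are to be elected. Under a committee scoring rule~\cite{EFSS}, a voter evaluates a committee by the set of positions that it occupies in her ranking, and the committees with the largest total score win. Such a rule is \emph{weakly separable} if the score of a committee is a sum of scores of its members. SNTV, Bloc, and $k$-Borda are of this form, and the Chamberlin--Courant rule is not. A rule is \emph{non-crossing monotone} if a winning committee keeps winning when its members move forward without passing one another. Elkind et al.~\cite{EFSS} showed that weakly separable rules have this property, and Faliszewski et al.~\cite[Theorem~4.1]{FSST} showed that no other committee scoring rule has it.

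To make this statement quantitative, we scale the scores so that the worst committee position is worth $0$ and the best is worth $1$. The \emph{defect} of a rule is the largest margin, per modified vote, by which a winning committee can be overtaken after non-crossing shifts of its members. Within a vote, any number of members may move, and by any distance. The \emph{distance} of a rule is the uniform distance from its scoring function to the nearest weakly separable one. It never exceeds $1/2$. The theorem of Faliszewski et al.\ says that defect zero forces distance zero. Their proof moves a committee one swap at a time, so for a rule with defect $\eps$ it accumulates an error of up to $k(m-k)\eps$.

Our first result is that no argument can avoid a dependence on $k$. For large $k$ and every $m\ge 2k$, there are rules with
\[
  \text{defect } O(1/\log\log k) \qquad\text{and}\qquad \text{distance } 1/2-o(1)
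\]
(Theorem~\ref{thm:example}). In the limit these rules satisfy the axiom, and yet no weakly separable function approximates them better than a constant does. They lie low in the hierarchy of Faliszewski et al.: one is decomposable and satisfies prefix monotonicity exactly, and another is OWA-based. The difference also shows in the outcomes. With $m=k\lfloor\log k\rfloor$ candidates, there is an election in which all nontrivial weakly separable rules choose the same committee, our prefix-monotone rule gives this committee average score $o(1)$, and another committee has average score $1-o(1)$.

Our second result is that the rate $1/\log\log k$ is the right one. For all $m>k\ge4$, every committee scoring rule with defect $\eps$ has distance
\[
  O\bigl(\eps\log\log k+\eps^{1/5}\bigr)
\]
(Theorem~\ref{thm:stable}). The bound does not depend on $m$, and the rule need not be decomposable. Consequently, as $k$ grows, a bound $\eps_k$ on the defect forces the distance to vanish if and only if $\eps_k=o(1/\log\log k)$.

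Section~\ref{sec:prelim} introduces the two measures and their basic features. Section~\ref{sec:example} contains the constructions and Section~\ref{sec:stable} the matching upper bound. We review related work in Section~\ref{sec:related} and list open problems in Section~\ref{sec:concl}.

\section{Committee Scoring Rules and Approximate Monotonicity}
\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$, and $\log$ is the binary logarithm. All constants hidden in asymptotic notation are absolute.

\subsection{Preliminaries}

Fix $m$ candidates and a committee size $k$, $1\le k<m$. An election is a collection of votes, each a ranking of the candidates. The \emph{position} of a committee in a vote is the set $I=\{i_1<\dots<i_k\}\subseteq[m]$ of the places of its members. We identify $I$ with its \emph{path}
\[
  a(p)=|I\cap[p]|, \qquad p=0,\dots,m .
\]
Thus a path is a function with $a(0)=0$ and $a(m)=k$ whose \emph{steps} $a(p)-a(p-1)$ are all $0$ or $1$. We compare paths pointwise, which is the usual dominance order on committee positions. Pointwise maxima and minima of paths are paths. The paths of the first $k$ and the last $k$ places are denoted $a_{\max}$ and $a_{\min}$.

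A \emph{committee scoring function} is a real function $f$ on paths such that $a\ge b$ implies $f(a)\ge f(b)$. The rule $\calR_f$ selects all committees with the largest sum of $f$-values over the votes. We call $f$ \emph{normalized} if $f(a_{\min})=0$ and $f(a_{\max})=1$. For fixed $m$ and $k$, every nontrivial rule has exactly one normalized scoring function~\cite[Lemma~2.1]{FSST}.

A function is \emph{decomposable} if it has the form $\sum_{t=1}^k\gamma^{(t)}(i_t)$ with all $\gamma^{(t)}\colon[m]\to\mathbb R$ nonincreasing. It is \emph{OWA-based} if $\gamma^{(t)}=\lambda_t\gamma$ for a single nonincreasing $\gamma$ and weights $\lambda_t\ge0$, and \emph{weakly separable} if all these weights equal $1$. We permit negative values of $\gamma$, since adding a constant does not affect the rule. Summation by parts shows that the weakly separable functions are those of the form
\begin{equation}\label{eq:linear}
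  g(a)=c+\sum_{p=1}^{m-1}h(p)\,a(p), \qquad c\in\mathbb R,\quad h\ge0 .
\end{equation}

A \emph{promotion} of a committee $W$ in a vote is a sequence of swaps, each of which moves a member of $W$ one place forward past a non-member. A swap of places $p$ and $p+1$ raises the path of $W$ by one at $p$ and leaves it unchanged elsewhere. Every path $a\ge b$ can be reached from $b$ by a promotion, moving the members one by one from the top. A rule is \emph{non-crossing monotone} if promoting a winning committee always keeps it winning. It is \emph{prefix-monotone} if this holds for the promotions in which, for some $t$, the top $t$ members each move up by one place. We use two results of Faliszewski et al.

\begin{theorem}[{\cite[Theorem~4.1 and Proposition~4.4]{FSST}}]\label{thm:known}
The rule $\calR_f$ is non-crossing monotone if and only if $f$ is weakly separable. If $f$ is decomposable and the differences $\gamma^{(t)}(p)-\gamma^{(t)}(p+1)$ are nonincreasing in both $p$ and $t$, then $\calR_f$ is prefix-monotone.
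\end{theorem}

\subsection{Defect and Distance}

\begin{definition}
The \emph{defect} $\defect(f)$ is the least $\eps\ge0$ with the following property. If $W$ wins an election under $\calR_f$ and is then promoted in $r$ of the votes, no committee has a score that exceeds the new score of $W$ by more than $\eps r$. The \emph{distance} $\dist(f)$ is the minimum of $\max_a|f(a)-g(a)|$ over all weakly separable $g$.
\end{definition}

Constant functions are weakly separable, so $\dist(f)\le1/2$ for normalized $f$. If $g$ attains the distance, then every winner under $\calR_g$ has average $f$-score within $2\dist(f)$ of the optimum.

\begin{example}
For $k\ge2$, consider the normalized Chamberlin--Courant function $(m-k+1-i_1)/(m-k)$. Let $W$ hold the first place and the last $k-1$ places of a vote, and let $X$ hold the last $k$ places. If we promote $W$ to the top, then $W$ gains nothing and $X$ gains $1-1/(m-k)$. By Lemma~\ref{lem:onevote} below, the defect is at least this large. A single swap, on the other hand, changes each score by at most $1/(m-k)$. This is why we charge for whole promotions: a measure based on single swaps would be small merely because the swaps are small.
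\end{example}

\subsection{Basic Features of the Two Measures}

The following three lemmas are proved in the appendix. Given a promotion in one vote, let $\gain(X)$ be the resulting change in the score of committee $X$.

\begin{lemma}\label{lem:onevote}
The defect of $f$ is the maximum of $\gain(X)-\gain(W)$ over all committees $W$ and $X$ and all promotions of $W$ in a single vote. In particular, the defect is subadditive and positively homogeneous, and changing each value of $f$ by at most $\delta$ changes it by at most $4\delta$.
\end{lemma}

\begin{lemma}\label{lem:dual}
The number $2\dist(f)$ is the maximum of $\E_\mu f(a)-\E_\nu f(a)$ over all pairs of distributions $\mu,\nu$ on paths such that $\E_\mu a(p)\le\E_\nu a(p)$ for all $p$.
\end{lemma}

For a normalized $f$, define its \emph{mirror image} by $I\mapsto 1-f(\{m+1-i: i\in I\})$. Define its \emph{complement}, a function for committee size $m-k$, by $J\mapsto 1-f([m]\setminus J)$.

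\begin{lemma}\label{lem:sym}
The mirror image and the complement of $f$ are normalized committee scoring functions with the same defect and the same distance as $f$.
\end{lemma}

\section{Almost Monotone Rules That Are Far from Separable}
\label{sec:example}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:example}
For all sufficiently large $k$ and all $m\ge2k$, there are normalized committee scoring functions $f$ and $f'$ such that:
\begin{enumerate}
\item $f$ is decomposable and $\calR_f$ is prefix-monotone, while $f'$ is OWA-based;
\item both functions have defect $O(1/\log\log k)$ and distance $1/2-o(1)$ as $k\to\infty$, uniformly in $m$.
\end{enumerate}
\end{theorem}

Intuitively, our voter asks at each scale $p=1,2,4,\dots$ how many of her top $p$ candidates are elected. If there are $x$ of them, she deducts roughly $\ln\ln(p/x)$ points. She is therefore nearly satisfied by a committee that contains a small share of her favorites at every scale, and this keeps the rule far from separable. On the other hand, we will see that a promotion can help a rival more than the promoted committee by only a constant per scale, on average.

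\subsection{The Construction}

The \emph{level} of a positive integer $t$ is $\lev t=\lfloor\log t\rfloor$. For integers $u,x\ge0$ and $t\ge1$, let
\[
  \varphi_u(t)=\frac{2^{-\lev t}}{1+(u-\lev t)^+}, \qquad \Phi_u(x)=\sum_{t=1}^{x}\varphi_u(t).
\]
The value $\varphi_u(t)$ is nonincreasing in $u$. It is also nonincreasing in $t$, because $1+n\le2n$ for $n\ge1$. For $v\le u$, the numbers $\varphi_u(t)$ with $\lev t=v$ sum to $1/(1+u-v)$.

Fix $L\ge3$ and a committee size $k'$ with $2^L\le k'\le m-2^L$. Let $w_1,\dots,w_{2^L-1}$ be nonnegative weights that sum to $1$ on each of the levels $0,\dots,L-1$. We define
\[
  F_w(a)=\sum_{p=1}^{2^L-1}w_p\,\Phi_{\lev p}\bigl(a(p)\bigr), \qquad Z=F_w(a_{\max}).
\]
Since $F_w(a_{\min})=0$, the function $F_w/Z$ is normalized. The next two lemmas show that the defect of $F_w$ is $O(L)$, whereas its range and distance are $\Omega(L\log L)$.

\begin{lemma}\label{lem:defect}
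We have $\defect(F_w)\le3L$.
\end{lemma}

\begin{proof}
Consider a promotion of $W$ that changes its path from $a$ to $a'$, and the path of some committee $X$ from $b$ to $b'$. Let $\chi(t)$ be the number of members of $X$ among the top $t$ members of $W$. The promotion does not affect $\chi$, which is nondecreasing and satisfies $\chi(t)\le t$. Fix $p<2^L$, let $u=\lev p$, and put
\[
  e_p=\bigl[\Phi_u(b'(p))-\Phi_u(b(p))\bigr]-\bigl[\Phi_u(a'(p))-\Phi_u(a(p))\bigr].
\]
By Lemma~\ref{lem:onevote}, it suffices to show that $\sum_p w_pe_p\le3L$.

The candidates who enter the top $p$ places are the members of $W$ with ranks $a(p)+1,\dots,a'(p)$ within $W$. Hence $b'(p)-b(p)\le\chi(a'(p))-\chi(a(p))$. We also have $b(p)\ge\chi(a(p))$. As $\varphi_u$ is positive and nonincreasing, the first bracket is at most the sum of $\varphi_u(t)$ over $\chi(a(p))<t\le\chi(a'(p))$. The terms of this sum with $t>a(p)$ also occur in the second bracket. The other terms have $t\le x$, where $x=\min(a(p),\chi(p))$. Since $\chi(x)\le\chi(a(p))$, we obtain
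\begin{equation}\label{eq:excess}
  e_p\le\sum_{\chi(x)<t\le x}\varphi_u(t).
\end{equation}

We now pass to a logarithmic scale. For $n=0,\dots,L$, let $y(n)=\lev(\chi(2^n)+1)$. This is a nondecreasing function with values in $[0,L]$. For $n\in[L]$, let
\[
  M(n)=\max_{0\le v<n}\frac{y(n)-y(v)}{n-v}.
\]
Suppose that the sum in~\eqref{eq:excess} is nonempty. Its indices have levels between $v_0=\lev(\chi(x)+1)$ and $v=\lev x\le u$. From $x\ge2^v$ we get $v_0\ge y(v)$, and from $x\le\chi(p)\le\chi(2^{u+1})$ we get $v\le y(u+1)$. Therefore
\[
  e_p\le\sum_{n=v_0}^{v}\frac1{1+u-n}\le1+\ln\Bigl(1+\frac{v-v_0}{u+1-v}\Bigr)\le1+\ln\bigl(1+M(u+1)\bigr).
\]
The final bound holds trivially if the sum is empty.

It remains to show that $M$ is seldom large. We use the covering argument behind the Hardy--Littlewood maximal inequality~\cite{HL}. Fix $\xi>0$. Take the largest uncovered $n$ with $M(n)>\xi$, choose $v$ attaining $M(n)$, cover $(v,n]$, and repeat. The resulting intervals are disjoint, and on each of them $y$ grows by more than $\xi$ times its length. So at most $L/\xi$ values of $n$ have $M(n)>\xi$, and
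\[
  \sum_{n=1}^L\ln\bigl(1+M(n)\bigr)=\int_0^\infty\frac{|\{n:M(n)>\xi\}|}{1+\xi}\,d\xi
  \le L\int_0^\infty\frac{\min(1,1/\xi)}{1+\xi}\,d\xi=2L\ln2 .
\]
The weights on each level sum to $1$, so $\sum_pw_pe_p\le(1+2\ln2)L\le3L$.
\end{proof}

\begin{lemma}\label{lem:far}
We have $Z\ge L\ln L-2L$. As $L\to\infty$, uniformly in $m$, $k'$, and $w$:
\begin{enumerate}
\item if $a(p)\ge\lfloor p/L\rfloor$ for all $p<2^L$, then $F_w(a)/Z\ge1-o(1)$;
\item $\dist(F_w/Z)\ge1/2-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_n$ be the $n$-th harmonic number. If $\lev p=u$, then $\Phi_u(p)\ge H_{u+1}-1\ge\ln(u+1)-1$. Summing over the levels gives $Z\ge\ln L!-L\ge L\ln L-2L$.

For the first claim, let $r=\lceil\log L\rceil$. If $\lev p=u$, then every $t$ with $a(p)<t\le p$ has level between $u-r$ and $u$. Hence $Z-F_w(a)\le LH_{r+1}=o(L\ln L)$.

For the second claim, let $\nu$ give probability $1/L$ to $a_{\max}$ and the rest to $a_{\min}$. Let $\mu$ be concentrated on $a^*=\lfloor\E_\nu a\rfloor$, which is a path with $a^*(p)=\lfloor p/L\rfloor$ for $p<2^L$. By Lemma~\ref{lem:dual} and the first claim, $2\dist(F_w/Z)\ge F_w(a^*)/Z-1/L=1-o(1)$.
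\end{proof}

\subsection{Prefix-Monotone and OWA-Based Variants}

The two functions in the theorem come from two choices of the weights.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $L=\lfloor\log k\rfloor$, so that $L/Z=O(1/\log\log k)$ for every choice of $w$.

To obtain $f$, take $k'=k$, $w_p=2^{-\lev p}$, and $f=F_w/Z$. Lemmas~\ref{lem:defect} and~\ref{lem:far} give the defect and the distance. Since $t\le a(p)$ is equivalent to $i_t\le p$, the function $f$ is decomposable, with
\[
  \gamma^{(t)}(i)=\frac1Z\sum_{i\le p<2^L}w_p\,\varphi_{\lev p}(t).
\]
The difference $\gamma^{(t)}(p)-\gamma^{(t)}(p+1)$ equals $w_p\varphi_{\lev p}(t)/Z$ for $p<2^L$ and is zero otherwise. It is nonincreasing in $p$ and in $t$, so $\calR_f$ is prefix-monotone by Theorem~\ref{thm:known}.

To obtain $f'$, take $k'=m-k$ and put the whole weight of level $u$ on $p_u=2^{u+1}-1$. The complement of $F_w/Z$ is a function for committee size $k$. It equals $G/Z$, where
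\[
  G(a)=\sum_{u<L}\bigl[\Phi_u(p_u)-\Phi_u(p_u-a(p_u))\bigr]=\sum_{u<L}\ \sum_{t\le a(p_u)}\varphi_u(2^{u+1}-t).
\]
By Lemmas~\ref{lem:sym}, \ref{lem:defect}, and~\ref{lem:far}, the function $G/Z$ has the required defect and distance. We approximate it by an OWA-based one. Let $B=L+1$. Set $\lambda_t=B^u\varphi_u(2^{u+1}-t)$ if $\lev t=u<L$, and $\lambda_t=0$ if $t\ge2^L$. Let $\gamma(i)$ be the sum of $B^{-u}$ over all $u<L$ with $i\le p_u$. Then
\[
  G'(a):=\sum_{t=1}^k\lambda_t\gamma(i_t)=\sum_{u<L}\ \sum_{t\le a(p_u)}B^{-u}\lambda_t .
\]
Compare the inner sums of $G$ and $G'$ for a fixed $u$. The terms with $\lev t=u$ coincide. The terms of lower level contribute at most $2^u\cdot2^{-u}=1$ to $G$, and at most $\sum_{v<u}B^{v-u}\Phi_v(2^v)\le L/(B-1)=1$ to $G'$. Hence $|G-G'|\le L$, and the normalized OWA-based function $f'=G'/G'(a_{\max})$ differs from $G/Z$ by at most $2L/Z$. This changes the defect and the distance by $O(1/\log\log k)$.
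\end{proof}

\subsection{Consequences for Election Outcomes}

Distant scoring functions could still select committees of similar quality. We show that this does not happen here.

\begin{proposition}\label{prop:election}
Let $m=k\lfloor\log k\rfloor$, with $k$ large, and let $f$ be the prefix-monotone function constructed above. There is an election and a committee $W$ such that $W$ is the unique winner for every nonconstant weakly separable function, the average $f$-score of $W$ is $o(1)$, and some committee has average $f$-score $1-o(1)$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\log k\rfloor$, and fix disjoint committees $W$ and $X$. Divide $[m]$ into $L$ blocks of $k$ consecutive places. For each block and each residue modulo $L-1$, include all votes of the following kind: $W$ fills the block, and when the other places are numbered from the top, $X$ fills those whose numbers have the given residue. Each place is held by $W$ in a $1/L$ fraction of the votes, and the same is true of $X$. By symmetry within $W$, within $X$, and among the other candidates, every candidate holds every place equally often.

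Now add a second copy of the votes in which $W$ fills the first block. In these votes the members of $W$ are uniformly distributed over the first $k$ places, and the other candidates over the remaining ones. So for every nonconstant nonincreasing $\gamma$, the members of $W$ have strictly higher $\gamma$-scores than all other candidates.

Committee $W$ fills the first block in a $2/(L+1)$ fraction of all votes. In each of the other votes its $f$-score is $0$, while the path of $X$ is at least $\lfloor p/L\rfloor$ at every $p\le k$. Lemma~\ref{lem:far} completes the proof.
\end{proof}

It follows that the price of the exact axiom depends on whether we insist on using a committee scoring rule.

\begin{corollary}
For $m$ and $f$ as in Proposition~\ref{prop:election}, some anonymous, neutral, and non-crossing monotone multiwinner rule selects only committees whose average $f$-score is within $O(1/\log\log k)$ of the optimum. In contrast, every non-crossing monotone committee scoring rule sometimes selects a committee that is $1-o(1)$ below the optimum.
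\end{corollary}

\begin{proof}
Select $W$ in an election if this election can be obtained, by promoting $W$ in zero or more votes, from one that $W$ wins under $\calR_f$. This rule has the three properties, and it loses at most $\defect(f)$ per voter. The second claim follows from Theorem~\ref{thm:known} and Proposition~\ref{prop:election}.
\end{proof}

\section{Rules with Smaller Defect Are Almost Separable}
\label{sec:stable}

We now show that the defect in Theorem~\ref{thm:example} cannot be lowered by more than a constant factor.

\begin{theorem}\label{thm:stable}
Let $m>k\ge4$. Every normalized committee scoring function $f$ with $\defect(f)\le\eps$ satisfies $\dist(f)=O(\eps\log\log k+\eps^{1/5})$.
\end{theorem}

By Lemma~\ref{lem:dual}, we need to compare two distributions whose mean paths are ordered. We will sample paths from each and repeatedly replace two paths by their approximate average, which hardly changes the total score. In the end all paths are close to the respective means. The factor $\log\log k$ arises when we show that close paths have close scores.

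We first fix the parameters. Let $\ell=\log\log k\ge1$. We may assume that $0<\eps\le1/\ell$, as the claim is trivial for larger $\eps$ and follows for $\eps=0$ by taking a limit. By passing to the complement if necessary, we may also assume that $k\le m-k$. This can only decrease $k$, and we keep the original $\ell$, so $\log k\le2^\ell$. From now on, any choice of steps at $k$ or fewer places extends to a path. Let $K$ be the power of two with $1/\eps\le K<2/\eps$, and let
\[
  S=16K,\qquad q=\lceil\eps^{-1/5}\rceil,\qquad R=S^{2q+2}.
\]
Finally, let $s$ be the largest integer, possibly negative, such that $4S^s\le k$.

\subsection{Layers}

A \emph{layer} is a pair of paths $(b,a)$ with $b\le a$. Its \emph{thickness} is the function $d=a-b$, its \emph{value} is $f(a)-f(b)$, and its \emph{support} is the set of places $p$ with $d(p-1)+d(p)>0$. The support consists of the places involved in the swaps of a promotion from $b$ to $a$. The next lemma is the only point at which we use the bound on the defect.

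\begin{lemma}\label{lem:exchange}
Let $(b,b+d)$ be a layer, and let $b'$ be a path with the same steps as $b$ on its support. Then $(b',b'+d)$ is a layer, and the two values differ by at most $\eps$.
\end{lemma}

\begin{proof}
In some vote, let $W$ have path $b$ and let $X$ have path $b'$. Promote $W$ to $b+d$. Only candidates in the support move, and each of them belongs to $W$ exactly if it belongs to $X$. So the same swaps promote $X$ to $b'+d$. We apply Lemma~\ref{lem:onevote} to both promotions.
\end{proof}

A layer is \emph{light} if its support contains at most $\lceil k/2\rceil$ places where $b$ has step $1$, at most $\lceil(m-k)/2\rceil$ places where $b$ has step $0$, and none of the last $\lfloor k/2\rfloor$ places. All paths between $b$ and $a$ have the same steps outside the support, so every layer lying between the two paths of a light layer is light. A light layer is \emph{thin} if $K\max d\le\lfloor k/2\rfloor$ and, for each $p$, at least $Kd(p)$ places of $[p]$ lie outside the support.

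\begin{lemma}\label{lem:thin}
Every thin layer has value at most $2\eps$.
\end{lemma}

\begin{proof}
We stack $K$ copies of the layer. Assume that $D=\max d>0$, and let $o_1<\dots<o_{KD}$ be the first $KD$ places outside the support. They precede some place of the support, so they are not among the last $KD$ places. For $j=0,\dots,K$, let $b_j$ be the path of a committee position that
\begin{enumerate}
\item has the steps of $b$ on the support,
\item contains $o_i$ exactly if $(i-1)\bmod K<j$,
\item contains exactly the last $(K-j)D$ of the last $KD$ places, and
\item does not depend on $j$ elsewhere.
\end{enumerate}
The second and third conditions prescribe $KD$ members and $KD$ non-members. By lightness, at most $k$ members and at most $m-k$ non-members are prescribed in total, so these positions exist.

Passing from $b_j$ to $b_{j+1}$ replaces $D$ of the last $KD$ places by earlier ones, so $b_{j+1}\ge b_j$. If $d(p)>0$, then the removed places come after $p$, and at least $d(p)$ of the added ones lie in $[p]$. Hence $b_{j+1}\ge b_j+d$, and Lemma~\ref{lem:exchange} gives $f(b_{j+1})-f(b_j)\ge f(a)-f(b)-\eps$. The $K$ left-hand sides sum to at most $1$, so $f(a)-f(b)\le1/K+\eps\le2\eps$.
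\end{proof}

Next we find a sparse set of scales at which even thick layers have little value. For $i\in[q]$, let $A_i$ be the set of $j$ with $1\le j\le s-1$ and $j\equiv2i\pmod{2q}$. Let $U_i$ be the set of places $p$ such that $p$ or $m+1-p$ lies in $(S^j,2S^{j+1}]$ for some $j\in A_i$.

\begin{lemma}\label{lem:zones}
For some $i\in[q]$, every layer with support in $U_i$ has value at most $1/q+\eps$.
\end{lemma}

\begin{proof}
For each $i$, let $(b_i,b_i+d_i)$ be a layer of the largest value $\omega_i$ among those with support in $U_i$. The sets $U_i$ are disjoint and contain at most $4S^s\le k$ places in total. So there is a path that has the steps of $b_i$ on $U_i$ for every $i$. Add $d_1,\dots,d_q$ to this path, one after another. By Lemma~\ref{lem:exchange}, the $i$-th addition increases the score by at least $\omega_i-\eps$. Thus $\sum_i(\omega_i-\eps)\le1$.
\end{proof}

We fix such an $i$ and write $A=A_i$, $U=U_i$, and $\calT=\{2S^j:j\in A\}$. The \emph{tolerance} at $p$ is
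\[
  \theta(p)=\max\bigl(\{0\}\cup\{T\in\calT: T\le\min(p,m-p)\}\bigr).
\]

\subsection{Close Paths Have Close Scores}

A layer of thickness $O(\theta)$ need not be thin, because its support may contain all the top places. We cut it into $O(\ell)$ thin layers and a few layers supported in $U$, by a binary subdivision of the $s$ scales.

\begin{lemma}\label{lem:close}
If $a$ and $b$ are paths with $a\le b+5\theta$, then $f(a)-f(b)\le\eta$, where $\eta=(16\ell+36)\eps+4/q$.
\end{lemma}

\begin{proof}
We may assume that $\calT\ne\emptyset$. Replacing $a$ by $\max(a,b)$, we may also assume that $(b,a)$ is a layer.

\emph{Reduction to light layers.} A swap that raises a path at $p$ from $t-1$ to $t$ exchanges the $t$-th member with the $n$-th non-member, where $n=p-t+1$. It involves places $t+n-1$ and $t+n$. Let $k_1=\lceil k/2\rceil$ and $n_1=\lceil(m-k)/2\rceil$. The path $\max(b,\min(a,k_1))$ splits the layer into one whose swaps have $t\le k_1$ and one whose swaps have $t>k_1$. Splitting both again, with the function $p-n_1$ in place of $k_1$, separates $n>n_1$ from $n\le n_1$. The three resulting layers with $t\le k_1$ or $n\le n_1$ are light. The fourth becomes light when we reverse the order of the places and replace $f$ by its mirror image. This operation preserves the defect, the values of layers, $U$, and $\theta$. So it suffices to show that a light layer $(b,a)$ of thickness $d\le5\theta$ has value at most $\eta/4$.

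For such a layer $K\max d\le10KS^{s-1}\le S^s\le\lfloor k/2\rfloor$, so for the layers between $b$ and $a$ only the last condition of thinness needs checking. We will use two inequalities, valid for $j\in[s]$:
\begin{equation}\label{eq:room}
  d(S^j)\le10S^{j-1}, \qquad S^j-2S^{j-1}\ge K\cdot10S^{j-1}.
\end{equation}

\emph{Pinching.} Let $z=S^j$ for some $j\in[s]$, and let $y\ge z$ be a zero of $d$. Define
\[
  \mathrm{lo}(p)=\min\bigl(a(z),\,b(z)+p-z\bigr),\qquad \mathrm{hi}(p)=\max\bigl(a(z),\,b(z)+p-z\bigr),
\]
and put $\tilde b=\max(b,\mathrm{lo})$ and $\tilde a=\min(a,\mathrm{hi})$. The following facts use only that steps are $0$ or $1$. For $p\le z$ and for $p\ge y$ we have $\mathrm{lo}(p)\le b(p)$ and $\mathrm{hi}(p)\ge a(p)$, so nothing changes there. For $p\ge z$ we have
\[
  \mathrm{lo}(p)\le a(z)\le\min\bigl(a(p),\,b(p)+d(z)\bigr),\qquad
  \mathrm{hi}(p)\ge b(z)+p-z\ge\max\bigl(b(p),\,a(p)-d(z)\bigr).
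\]
Hence $b\le\tilde b\le\tilde a\le a$ are paths, and the two outer layers $(b,\tilde b)$ and $(\tilde a,a)$ have thickness at most $d(z)$ and support in $(z,y]$. At $z_j=z+d(z)$ both $\tilde b$ and $\tilde a$ equal $a(z)$. To \emph{pinch at $j$} is to remove the outer layers and continue with $(\tilde b,\tilde a)$. This keeps all zeros of the thickness and creates a zero at $z_j\in[S^j,2S^j)$.

We pinch at all $j\in[s]$, in rounds $r=\lfloor\log s\rfloor,\dots,0$. Round $r$ treats the odd multiples of $2^r$. If $j<j'$ are consecutive indices of this round, then $j+2^r$ was treated earlier. So for the pinch at $j$ we can take $y=z_{j+2^r}<2S^{j'-1}$. For the last index of the round we take $y=m$. The pinches of one round thus affect disjoint intervals. We perform them together, removing just two layers in the round.

In both removed layers, the part created at $j$ has thickness at most $10S^{j-1}$ and is preceded by the places $(2S^{j-1},S^j]$, which lie outside the support. By~\eqref{eq:room}, both layers are thin. As $s\le\log k\le2^\ell$, we remove at most $2\ell+2$ thin layers in all.

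\emph{The remaining layer.} Its thickness vanishes at $z_1,\dots,z_s$ and at $z_{s+1}:=m$. It also vanishes before $z_1$, where $\theta=0$. Divide the segments $[z_j,z_{j+1}]$ into three groups: those with $j\in A$, those with $j\notin A$ even, and those with $j$ odd. Raising the lower path to the upper one on one group at a time gives three layers. The first has support in $U$. On a segment with $j\notin A$ we have $\theta\le2S^{j-1}$, and the previous segment of its group, if any, ends before $2S^{j-1}$. So the other two layers are thin, again by~\eqref{eq:room}.

By Lemmas~\ref{lem:thin} and~\ref{lem:zones}, the total value is at most $(2\ell+4)\cdot2\eps+1/q+\eps=\eta/4$.
\end{proof}

\subsection{Averaging Committee Positions}

To average two paths at all scales simultaneously, we first make them meet at fixed points. The \emph{pins} are the points $(0,0)$ and $(m,k)$ and, for each $T\in\calT$, the points $(2T,T)$ and $(m-2T,k-T)$. A path is \emph{pinned} if its graph contains all the pins. Note that $4T\le k$ for each $T\in\calT$. So pinned paths exist: it suffices to let the steps alternate near both ends.

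\begin{lemma}\label{lem:pin}
For each path $a$ there is a pinned path $\pi(a)$ with $|\pi(a)-a|\le\theta$.
\end{lemma}

\begin{proof}
A path passes through $(P,y)$ exactly if, at every $p$, it lies between $y-(P-p)^+$ and $y+(p-P)^+$. Let $\pi(a)(p)$ be the number nearest to $a(p)$ that satisfies these bounds for all pins. The bounds are consistent because a pinned path exists. The function $\pi(a)$ is formed by minima and maxima of functions with steps $0$ or $1$, so it is a pinned path.

The path $a$ violates the bounds of a pin $(P,y)$ by at most $|a(P)-y|$, which is at most $T$ for the two pins of $T$. It does not violate their bounds at all where $\min(p,m-p)<T$. Indeed, some path agrees with $a$ on the first and last $T$ places and passes through both pins: use the opposite steps on the next $T$ places from each end. Thus every violation at $p$ is at most $\theta(p)$.
\end{proof}

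The pins divide $\{0,\dots,m\}$ into closed intervals, which we call \emph{windows}. For a window $Q$, let $h_Q$ be the rise of a pinned path across $Q$, and let $\tau_Q=\max(1,\min_{p\in Q}\theta(p))$. Both $\tau_Q$ and $R$ are powers of two, and
\begin{equation}\label{eq:rise}
  h_Q\le R\,\tau_Q .
\end{equation}
Indeed, if $\calT=\emptyset$, then $s\le2q$ and $k<4S^{2q+1}\le R$. Otherwise, the two outermost windows have rise $\min\calT\le2S^{2q}$. A window between the pins of consecutive $T<T'$ has $\tau_Q\ge T$ and rise less than $T'=S^{2q}T$. The central window has $\tau_Q=\max\calT\ge2S^{s-2q}$ and rise at most $k<4S^{s+1}$.

\begin{lemma}\label{lem:balance}
For all pinned paths $a$ and $b$ there are pinned paths $a'$ and $b'$ such that
\[
  \Bigl|a'-\Bigl\lceil\frac{a+b}2\Bigr\rceil\Bigr|\le\frac\theta R,\qquad
  \Bigl|b'-\Bigl\lfloor\frac{a+b}2\Bigr\rfloor\Bigr|\le\frac\theta R,
\]
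and $|f(a')+f(b')-f(a)-f(b)|\le(4\log R+1)\eps$.
\end{lemma}

\begin{proof}
Let $d=a-b$. This function may take both signs, and it vanishes at the ends of each window. Given integers $\lambda_Q\ge0$, let $e=(d-\lambda_Q)^+$ on each window $Q$. A \emph{fold} replaces $(a,b)$ by $(a-e,b+e)$. If $e(p-1)+e(p)>0$, then $d(p-1)$ and $d(p)$ are both at least $\lambda_Q$, so $e$ and $d$ have the same increment at $p$. The fold therefore exchanges the steps of $a$ and $b$ at these places and keeps all the other steps. Hence it produces pinned paths with the same sum. By Lemma~\ref{lem:exchange}, applied to the layers $(b,b+e)$ and $(a-e,a)$, it changes $f(a)+f(b)$ by at most $\eps$.

A fold replaces each difference $d(p)>\lambda_Q$ by $2\lambda_Q-d(p)$. So if $|d|\le2\lambda_Q$ on each $Q$, then one fold, followed by one with the roles of the paths exchanged, gives $|d|\le\lambda_Q$. By~\eqref{eq:rise}, we start with $|d|\le R\tau_Q$. We use $\lambda_Q=\max(1,2^{-n}R\tau_Q)$ for $n=1,\dots,2\log R$, and finish with one fold with exchanged roles and $\lambda_Q=0$. After these $4\log R+1$ folds we have $0\le d\le\max(1,\tau_Q/R)$ on each $Q$. The two paths now differ from the rounded averages by $\lfloor d/2\rfloor$. This is zero unless $\tau_Q\ge2R$, and in that case it is at most $\tau_Q/R\le\theta/R$.
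\end{proof}

To average many paths we use the bitonic counting network, in the following form.

\begin{theorem}[Aspnes, Herlihy, and Shavit~\cite{AHS}]\label{thm:network}
Let $N=2^n$. There is a fixed schedule of $n(n+1)/2$ rounds on $N$ registers, numbered $0,\dots,N-1$, with the following property. Each round divides the registers into ordered pairs and replaces the contents $(x,y)$ of each pair by $(\lceil(x+y)/2\rceil,\lfloor(x+y)/2\rfloor)$. If the registers start with nonnegative integers of mean $\bar x$, then register $i$ ends with $\lceil\bar x-i/N\rceil$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\mu$ and $\nu$ be distributions with $\E_\mu a\le\E_\nu a$. Put $x=\E_\mu\pi(a)$ and $y=\E_\nu\pi(a)$. By Lemma~\ref{lem:pin}, we have $x\le y+2\theta$. Draw $N=R^6$ independent paths from each distribution and apply $\pi$ to them. Let $\hat x$ and $\hat y$ be the means of the two resulting samples.

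We claim that, with probability at least $1-1/R$,
\begin{equation}\label{eq:sample}
  \hat x\le\hat y+3\theta+4/R .
\end{equation}
Fix a window $Q$ and let $\alpha=\tau_Q/R$. By~\eqref{eq:rise}, we can divide $Q$ into at most $R^2$ intervals on each of which $x$ varies by at most $\alpha$. If $|\hat x-x|\le\alpha$ at the endpoints of these intervals, then $|\hat x-x|\le2\alpha$ throughout $Q$, because both functions are nondecreasing. At a given point, a pinned path takes values in an interval of length $R^2\alpha$. By Hoeffding's inequality~\cite{Hoe}, each endpoint fails with probability at most $2\exp(-2N/R^4)=2e^{-2R^2}$. The same applies to $\hat y$ and $y$. There are at most $2\log k+1\le2^{\ell+2}\le2^R$ windows, since $\ell\le1/\eps\le K$. So the total probability of failure is at most $8R^2\,2^Re^{-2R^2}\le1/R$. If nothing fails, then $\hat x\le\hat y+2\theta+4\tau_Q/R$ on each $Q$. As $\tau_Q\le1+\theta$ on $Q$, this implies~\eqref{eq:sample}.

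Run the schedule of Theorem~\ref{thm:network} on each sample, with paths in the registers and with Lemma~\ref{lem:balance} applied to each pair. Call the outputs $a_0,\dots,a_{N-1}$ for $\mu$ and $b_0,\dots,b_{N-1}$ for $\nu$. The number of rounds is $\rho=3\log R\,(6\log R+1)$, and $\rho\le R$ because $R\ge2^{16}$. The exact operation on a pair of integers is monotone and commutes with adding the same integer to both, so it does not increase the largest error present. Each round therefore adds an error of at most $\theta/R$, and for all $i$ we have
\[
  a_i\le\lceil\hat x-i/N\rceil+\theta,\qquad b_i\ge\lceil\hat y-i/N\rceil-\theta .
\]
Let $\sigma=4N/R$. If~\eqref{eq:sample} holds, then $a_{i+\sigma}\le b_i+5\theta$ for all $i<N-\sigma$. In this case, Lemma~\ref{lem:close} shows that the average of the $f(a_i)$ exceeds that of the $f(b_i)$ by at most $\eta+4/R$. In every case the excess is at most $1$, so its expectation is at most $\eta+5/R$.

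The schedule changes the average score of each sample by at most $\rho(4\log R+1)\eps/2$. By Lemmas~\ref{lem:close} and~\ref{lem:pin}, applying $\pi$ changes each score by at most $\eta$. Altogether,
\[
  \E_\mu f-\E_\nu f\le3\eta+5/R+\rho(4\log R+1)\eps=O\bigl(\eps\ell+1/q+\eps\log^3R\bigr).
\]
We have $1/q\le\eps^{1/5}$ and $\eps\log^3R=O(\eps^{2/5}\log^3(2/\eps))=O(\eps^{1/5})$. The theorem follows from Lemma~\ref{lem:dual}.
\end{proof}

Together, our two theorems determine the threshold. Let $\Delta(k,\eps)$ be the supremum of $\dist(f)$ over all $m>k$ and all normalized $f$ with defect at most $\eps$.

\begin{corollary}
There are absolute constants $c_1,c_2>0$ such that, for each $c>0$ and all $k$ that are sufficiently large in terms of $c$,
\[
  c_1\min(c,1)\le\Delta\Bigl(k,\frac{c}{\log\log k}\Bigr)\le c_2\min(c,1).
\]
In particular, $\Delta(k,\eps_k)\to0$ if and only if $\eps_k\log\log k\to0$.
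\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:stable} and $\Delta\le1/2$. For the lower bound, let $f$ be the prefix-monotone function from Theorem~\ref{thm:example}, with $\defect(f)\le c_0/\log\log k$. Let $g(a)=a(k)/k$ be the normalized Bloc function, and let $t=\min(1,c/c_0)$. By Lemma~\ref{lem:onevote}, the normalized function $tf+(1-t)g$ has defect at most $c/\log\log k$. For the distributions in the proof of Lemma~\ref{lem:far}, we have $\E_\mu f-\E_\nu f=1-o(1)$ and $\E_\mu g-\E_\nu g\ge-1/k$. By Lemma~\ref{lem:dual}, the distance of the mixture is at least $t/2-o(1)$. The last claim follows because $\Delta$ is nondecreasing in $\eps$.
\end{proof}

\section{Related Work}
\label{sec:related}

Committee scoring rules and non-crossing monotonicity are due to Elkind et al.~\cite{EFSS}, and OWA-based rules to Skowron, Faliszewski, and Lang~\cite{SFL}. Skowron, Faliszewski, and Slinko~\cite{SFS} axiomatized the whole class. The closest work is that of Faliszewski et al.~\cite{FSST}, who proved the exact characterization and introduced decomposable rules and prefix monotonicity. Lemmas~\ref{lem:onevote} and~\ref{lem:exchange} are quantitative forms of the first step of their proof, and use their election in which all committees tie. We are not aware of earlier bounds for approximate non-crossing monotonicity. Bredereck et al.~\cite{BFKNST} measure a different kind of sensitivity, namely the number of committee members that one swap can replace. Monotonicity axioms for approval ballots are studied by S\'anchez-Fern\'andez and Fisteus~\cite{SF}.

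Quantitative versions of Arrow's theorem, such as those of Kalai~\cite{Kal} and Mossel~\cite{Mos}, bound how often an axiom fails. Our measure bounds how badly it fails. In this respect it is closer to the work of Chambers and Echenique~\cite{CE}, who derive approximate utility representations from relaxed axioms of decision theory.

The nearest mathematical precedent is the theorem of Kalton and Roberts~\cite{KR}. It says that a function on all subsets of a finite set that satisfies every modular identity up to $\eps$ is within $O(\eps)$ of a modular function, whatever the size of the set. See also Chierichetti et al.~\cite{CDDK} and Feige et al.~\cite{FFT}. That theorem does not apply directly to our setting, where all sets have one size and only certain exchanges between them are controlled. Theorem~\ref{thm:example} shows that its analogue is false here, even in a qualitative form.

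Several of our tools come from elsewhere. Lemma~\ref{lem:dual} is a one-sided version of the duality used in~\cite{CDDK,FFT}. Replacing two paths by their rounded averages is the sorting operation on pairs of $k$-sets~\cite[Chapter~14]{Stu}. The maximal inequality~\cite{HL} and counting networks~\cite{AHS} are used in their standard forms.

\section{Conclusion}
\label{sec:concl}

We have determined how much of non-crossing monotonicity is needed for approximate separability, with both notions measured additively and in the worst case. As $k$ grows, defect $o(1/\log\log k)$ forces the distance to vanish. With at least $2k$ candidates, defect $O(1/\log\log k)$ is compatible with asymptotically the largest possible distance, even among prefix-monotone rules and among OWA-based rules. These results are asymptotic, and our constructions separate the two notions only for very large committees.

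Some questions remain. We do not know the exact order of $\Delta(k,\eps)$ when $\eps$ is far below the threshold, and we do not claim that the term $\eps^{1/5}$ is optimal. Our OWA-based example uses rapidly growing weights, and it is open whether a bound independent of $k$ holds for nonincreasing weights. Finally, one can ask the same quantitative question about the theorem that prefix-monotone committee scoring rules are decomposable~\cite[Theorem~4.3]{FSST}.

\appendix
\section{Appendix}

Here we prove the three lemmas from Section~\ref{sec:prelim}.

\begin{proof}[Proof of Lemma~\ref{lem:onevote}]
Let $\eps$ be the maximum in the statement. Taking $X=W$ shows that $\eps\ge0$. No committee is ahead of a winner $W$, and promoting $W$ in one vote increases the lead of any committee over $W$ by at most $\eps$. Hence $\defect(f)\le\eps$. Conversely, all committees tie in the election that contains each of the $m!$ rankings once. A maximizing promotion, performed in the appropriate vote of this election, puts $X$ ahead of the former winner $W$ by $\eps$. The remaining claims hold because $\gain(X)-\gain(W)$ is a signed sum of four values of $f$.
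\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By~\eqref{eq:linear}, the distance is the value of a linear program. We minimize $t$ over $t,c\in\mathbb R$ and $h\ge0$, subject to
\[
  f(a)-c-\sum_ph(p)a(p)\le t \qquad\text{and}\qquad c+\sum_ph(p)a(p)-f(a)\le t
\]
for every path $a$. Give these constraints multipliers $\mu_a\ge0$ and $\nu_a\ge0$, respectively. The dual program maximizes $\sum_a(\mu_a-\nu_a)f(a)$, subject to $\sum_a\mu_a=\sum_a\nu_a=1/2$ and $\sum_a\mu_aa(p)\le\sum_a\nu_aa(p)$ for all $p$. The claim follows from strong duality after doubling the multipliers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Reversing the places and complementing a position both reverse the dominance order, so the new functions are monotone and normalized. Both operations are involutions that preserve uniform distances. They also preserve weak separability: up to an additive constant, the mirror image replaces $\gamma(i)$ by $-\gamma(m+1-i)$, and the complement keeps $\gamma$. Hence the distance is unchanged.

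Suppose that a promotion of $W$ turns a vote $v$ into $v'$. Then a promotion of $W$ turns the reverse of $v'$ into the reverse of $v$, and under the mirror image each committee $X$ has its original gain. Similarly, a promotion of the complement of $W$ turns $v'$ into $v$, and under the complement function the complement of $X$ has the original gain of $X$. Both correspondences are bijective, so by Lemma~\ref{lem:onevote} the defect is unchanged.
\end{proof}

\end{document}
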